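# The Reallocation Cost of Semantically Constrained Memory Allocation (SCMA) under Online Similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding table can be compressed by making the fraction of parameters shared by two values equal to their similarity. The hashing scheme LMA of Desai et al. achieves this within error $\epsilon$, with probability $1-\delta$ for each pair. It never moves an old value when a new one arrives, but it needs a hash family that is valid for the future values too. We study the problem when $n$ values arrive with only their similarities to earlier values, and a hash family is merely promised to exist. For fixed $\epsilon,\delta>0$ with $\epsilon+\delta$ below an absolute constant, the optimal amortized number of rows reallocated per arrival is $n^{1-\Theta(\epsilon+\delta)}$. The lower bound holds for Jaccard similarity, for every embedding dimension and memory budget, and against computationally unbounded allocators. The upper bound holds for every LSH kernel fixed in advance. It uses dimension $O(\epsilon^{-2}\log(1/\delta))$ and $O(1/\epsilon)$ memory cells, but takes exponential time. The same bounds hold for maintaining a $\pm1$ table that approximates the cosine similarities of an unknown $\pm1$ table.

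## 1 Introduction

Recommendation models store a learned vector for each categorical value, and these tables account for most of their memory. Desai et al. [1] proposed to assemble the vectors from one shared array, with similar values sharing more cells. They called the problem Semantically Constrained Memory Allocation (SCMA), and its approximate, randomized form RSCMA. Their solution, LMA, assigns each coordinate by a locality sensitive hash (LSH) function.

**New values and reallocation:** The vocabulary of a recommendation system keeps growing. Moving an old value to other cells detaches it from its trained parameters, so such moves should be rare. Section 4.1 of [1] argues that solvers working from the similarity matrix must be rerun after every insertion, while LMA solves the dynamic problem with no such work. The two approaches receive different inputs, however. A solver sees the similarities. LMA is handed a hash family that already covers the values still to come.

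**How far the dynamic guarantee extends:** We determine, up to the constant in the exponent, what it costs to lose that family. Let $R(n,\epsilon,\delta)$ be the least amortized number of rows that must be reallocated per arrival, in the worst case over LSH kernels on $n$ values. For large $n$ and $\epsilon+\delta$ below an absolute constant, we prove

$$\frac{n^{1-C(\epsilon+\delta)}}{(\log n)^{C}}\;\le\; R(n,\epsilon,\delta)\;\le\; C\epsilon^{-7}\,n^{1-(\epsilon+\delta)/10},$$

where $C$ is absolute. Thus an accurate allocator can be forced to rewrite almost linearly many rows per arrival, even for Jaccard similarity. Yet every fixed positive error allows a polynomial saving over recomputing the table.

Section 2 defines the problem and Section 3 recalls the tools. Section 4 gives the allocator and Section 5 the lower bound. Section 6 discusses earlier work. Complete proofs are in the appendices.

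## 2 Dynamic Semantically Constrained Memory Allocation

The values are $[n]=\{1,\dots,n\}$, the embedding dimension is $d$, and the memory has $m$ cells.

**Definition 1 (Allocation).** An allocation of the first $t$ values is a list of maps $h^1,\dots,h^d:[t]\to[m]$, called *columns*. Coordinate $i$ of value $v$ is stored in cell $h^i(v)$. The fraction of consistently shared memory is
$$f(u,v)=\tfrac1d\,\bigl|\{i:h^i(u)=h^i(v)\}\bigr|.$$

**Definition 2 (Kernels).** A function $\phi$ on $[n]^2$ is an *LSH kernel* if $\phi(u,v)=\Pr[g(u)=g(v)]$ for some random map $g$ on $[n]$. A *data set* is a finite set of samples together with functions on it, called *features*. A *value* is a feature paired with a symbol that it takes on some sample. If $D_v$ is the set of samples in which $v$ occurs, the *Jaccard kernel* is $|D_u\cap D_v|/|D_u\cup D_v|$. Minwise hashing shows that it is an LSH kernel [2].

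**Thought experiment:** Take three binary features that are uniform and pairwise independent. Their pairwise similarities say nothing about their parity, but a fourth feature can reveal that the parity is fixed. An allocator that has guessed wrongly must then move old values. If each feature has many duplicates, it must move $\Omega(n)$ of them. This happens only once, so the amortized cost is constant. The question is how often such an event can be repeated.

**Definition 3 (Dynamic RSCMA).** An LSH kernel $\phi$ is fixed in advance. A randomized allocator knows $n,\epsilon,\delta$ and chooses $d,m$. At time $t$ it receives $\phi(t,u)$ for all $u<t$ and outputs columns $h_t^1,\dots,h_t^d$ on $[t]$, with shared fraction $f_t$. It is *$(\epsilon,\delta)$-accurate* if, for all $t$ and all $u,v\le t$,
$$\Pr\bigl[\,|f_t(u,v)-\phi(u,v)|>\epsilon\,\bigr]\le\delta .$$

**Definition 4 (Recourse).** The amortized recourse of the allocator on $\phi$ is
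$$\frac1{nd}\sum_{t=2}^n\sum_{i=1}^d \mathbb E\,\bigl|\{v<t:\ h_t^i(v)\ne h_{t-1}^i(v)\}\bigr| .$$
We write $R(n,\epsilon,\delta)$ for the infimum, over accurate allocators, of the worst-case recourse over $\phi$.

The unit of cost is one row of $d$ entries, and placing the new value is free. Recomputing the table at every step has recourse at most $n/2$.

## 3 Codes, Testers and Entropy

The lower bound uses two published results. Throughout, $\operatorname{dist}$ is relative Hamming distance.

### 3.1 Linear-size codes

**Fact 1 (Spielman [4]).** There are an integer $c_0\ge1$ and a constant $\beta\in(0,1)$ with the following property. For every $j\ge2$ there is a code $\mathrm{Enc}_j:\{0,1\}^j\to\{0,1\}^{c_0j}$ of relative distance at least $\beta$ that is computed by a circuit of size $O(j)$.

We prepend the message if necessary, so that it can be read from the codeword. We let $\mathrm{Enc}_1$ be the identity on one bit.

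### 3.2 Assignment testers

**Fact 2 (Dinur [5, Section 9]).** There are a finite alphabet $\Sigma\supseteq\{0,1\}$ and a constant $\alpha\in(0,1]$ with the following property. For every satisfiable Boolean circuit $\Psi$ of size $s\ge2$ with inputs $y$, there is a list of $s(\log 2s)^{O(1)}$ constraints. Each involves two variables, taken from $y$ and from auxiliary $\Sigma$-valued variables, and:

1. every $y$ accepted by $\Psi$ extends to an assignment that satisfies all constraints;
2. every extension of any Boolean $y$ violates at least a fraction $\alpha\cdot\operatorname{dist}(y,\Psi^{-1}(1))$ of the constraints.

### 3.3 Entropy

Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are measured in nats. We use their chain rules and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

Let $X\sim\mu$ be a random vector and $Z$ a tuple of indices. We write $\mu_Z$ for the law of $X_Z$, and $\mu_v(\cdot\mid z)$ for the law of $X_v$ given $X_Z=z$. Laws conditioned on null events are chosen arbitrarily.

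## 4 Entropy based Memory Allocation (EMA): Solution to Dynamic RSCMA

Let $\epsilon,\delta\in(0,1/2]$, and set
$$q=\lceil 8/\epsilon\rceil,\qquad \theta=\epsilon/24,\qquad r=\lceil 4/\max(\epsilon,\delta)\rceil,$$
$$\Lambda=\theta^{-3}\ln q,\qquad \Delta=n^{1/(r+1)},\qquad L=\lceil\Lambda n/\Delta\rceil .$$
Composing a hash family for $\phi$ with a uniformly random map into $[q]$ gives a distribution on $[q]^n$ with collision probabilities $\psi=\phi+(1-\phi)/q$. EMA maintains each column as follows.

**Potential:** Let $F_t$ be the set of distributions $\mu$ on $[q]^n$ with $\Pr_\mu[X_u=X_v]=\psi(u,v)$ for all $u,v\le t$. These sets are nonempty, compact, convex and decreasing, and $F_t$ is known at time $t$. For a tuple $U$ of $L$ independent uniform indices in $[n]$, put
$$\Phi(\mu)=\mathbb E_U\,H(\mu_U)\in[0,L\ln q].$$
Let $\mu_t$ maximize $\Phi$ on $F_t$, with ties broken by a fixed rule.

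**Epochs:** The first epoch starts at time 1. An epoch that starts at $s$ continues while $t-s\le\Delta$ and $\Phi(\mu_s)-\Phi(\mu_t)\le\theta^3$. The first time $t$ that violates either condition starts a new epoch. At the start $s$ of each epoch, draw a fresh $Y\sim\mu_s$.

**Seed:** Before any value arrives, draw $j$ uniformly from $\{0,\dots,L-1\}$ and a tuple $Z$ of $j$ independent uniform indices in $[n]$. Independently draw $\rho$ uniformly from $\{0,\dots,r-1\}$. The pair $(Z,\rho)$ is the *seed*.

**Repair set:** At time $t$ in the epoch that starts at $s$, write $\mu=\mu_t$ and $\nu=\mu_s$. Define
$$K_v=\mathbb E_{z\sim\mu_Z}\mathrm{KL}\bigl(\mu_v(\cdot\mid z)\,\|\,\nu_v(\cdot\mid z)\bigr),\qquad I_{uv}=I_\mu(X_u;X_v\mid X_Z),$$
$$A=\{s+1,\dots,t\}\cup\{v\in[n]:K_v>\theta^2\}.$$
Call $v$ *heavy* if $I_{uv}>\theta^2$ for more than $\Delta$ indices $u\ne v$. Let $G$ be the graph on $[n]$ that joins $u\neq v$ when $I_{uv}>\theta^2$ and neither is heavy. Let $B_t$ be the set of vertices within distance $\rho$ of $A$ in $G$.

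**Output:** Draw $X$ from $\mu$ conditioned on $X_Z=Y_Z$, using fresh coins. For $v\le t$, set $h_t(v)=X_v$ if $v\in B_t$, and $h_t(v)=Y_v$ otherwise.

If $\epsilon\ge\delta$, the $d$ columns are independent. If $\delta>\epsilon$, they share one seed and are independent given that seed.

**Theorem 1 (EMA solves dynamic RSCMA).** *Let $\epsilon,\delta\in(0,1/2]$, $m\ge\lceil8/\epsilon\rceil$ and $d\ge4\epsilon^{-2}\ln(4/\delta)$. On every LSH kernel fixed in advance, EMA is $(\epsilon,\delta)$-accurate and has amortized recourse*
$$O\bigl(\epsilon^{-7}\,n^{1-(\epsilon+\delta)/10}\bigr).$$

**Proof sketch:** The potential has a small range, so there are few epochs. Within an epoch, few conditional marginals change, so $A$ is small. After conditioning on $X_Z$, a given value is likely to have few strong dependencies. We resample a ball around $A$, and its random radius separates a given dependent pair with probability at most $1/r$. See Appendix A.

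**Interpretation:** The dimension has the order that Hoeffding's inequality gives for LMA. Taking $\delta=n^{-4}$ makes all pairs accurate at all times with probability at least $1-1/n$. The theorem bounds only the number of moves: EMA optimizes over distributions on $[q]^n$ and is not efficient.

## 5 Lower Bound for Categorical Data

**Theorem 2 (New values force reallocation).** *There are absolute constants $C,\gamma_0,n_0>0$ such that the following holds for $n\ge n_0$ and $0<\epsilon+\delta\le\gamma_0$. Every allocator that is $(\epsilon,\delta)$-accurate on Jaccard kernels, with any $d$ and $m$, has amortized recourse at least*
$$n^{1-C(\epsilon+\delta)}/(\log n)^C$$
*on some Jaccard kernel. This remains true if the allocator is also shown, at each time, an adversarially chosen data set that realizes the similarities of the current values.*

**Proof sketch:** The first values describe three pairwise independent $k$-bit messages, each encoded by a layered code with $k^{1+O(\epsilon+\delta)}\operatorname{polylog}k$ symbols. An accurate column nearly satisfies every local check of these codes. Changing one message bit therefore costs $\Omega(k)$ moves. We then run the thought experiment $k$ times, once for each bit position. Each round adds four values and leaves all earlier similarities unchanged. See Appendix B.

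**Interpretation:** For fixed small $\epsilon+\delta$, Theorems 1 and 2 give $R(n,\epsilon,\delta)=n^{1-\Theta(\epsilon+\delta)}$. When $\epsilon+\delta\le1/\log n$, full recomputation is optimal up to a polylogarithmic factor.

The last sentence of Theorem 2 covers minwise hashing on a data sample that is refreshed as values arrive. A refresh can force large changes to the allocation even when it alters no existing similarity.

Theorem 2 of [1] concerns the cosine similarities of a table with entries $\pm1$. The cost of new values persists for such tables when no sharing constraint is imposed.

**Theorem 3 (Binary tables).** *Suppose the cosine similarities of an unknown table with $n$ rows and entries $\pm1$ are revealed online. An algorithm must maintain a table in $\{\pm1\}^{t\times d}$ in which each cosine is within $2\epsilon$ of its target with probability at least $1-\delta$. Let its recourse be the expected total number of sign flips divided by $nd$. Then the upper bound of Theorem 1 and the lower bound of Theorem 2 hold, under their respective conditions on $n,d,\epsilon,\delta$.*

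**Proof sketch:** A binary table is an allocation with $m=2$, and both proofs adapt. See Appendix C.

**Interpretation:** Equivalently, the theorem gives the recourse of embedding a growing Hamming metric into a Hamming cube with small additive error. Real-valued tables need no recourse at all. Online Cholesky factorization produces vectors with the required inner products, and a fixed random projection shortens them [18].

**Large errors:** Theorem 2 needs some upper bound on the error. An LSH kernel is positive semidefinite and nonnegative. Online Cholesky factorization therefore represents it by unit vectors whose angles $\pi y$ have $y\in[0,1/2]$. Hashing by two independent random hyperplanes [3] gives collision probability $(1-y)^2$. Since $1-2y\le\cos\pi y\le1-4y^2$, we have $|\cos\pi y-(1-y)^2|\le1/4$. By Hoeffding's inequality, $R(n,\epsilon,\delta)=0$ for every $\epsilon>1/4$ and $\delta>0$.

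**Size of the hard data:** The hard data sets have $\Theta(n)$ features and exponentially many samples. By Carathéodory's theorem, $O(n^2)$ weighted samples reproduce the same pair frequencies. We make no lower bound claim for data with a bounded number of features.

## 6 Related Work

**Memory allocation and LSH:** SCMA, RSCMA and LMA are due to Desai et al. [1], who build on the hash families of [2, 3]. Chierichetti, Kumar and Mahdian [17] showed that deciding whether a similarity matrix is an LSH kernel is NP-hard.

**Online embeddings:** Indyk et al. [14] and Newman and Rabinovich [15] study the distortion of embeddings that never move a point. Coester and Huang [16] allow embedded distances to change monotonically. In our problem an exact representation always exists, and the quantity of interest is the number of moves.

**Sensitivity and local codes:** The closest lower bound we know is that of Fleming and Yoshida [8]. They adapt the PCP framework to show that a single input change can force an approximation algorithm to change $n^{\Omega(1)}$ outputs. Our layered code follows the relaxed locally decodable codes of Ben-Sasson et al. [6], which nest encodings and link them by proofs of proximity. Asadi and Shinkar [7] construct such codes with $O(r)$ queries and length $k^{1+O(1/r)}$. We claim no new coding result.

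**Correlation rounding:** Conditioning on random coordinates to reduce correlations is a method of Montanari [9], Barak, Raghavendra and Steurer [10], and Raghavendra and Tan [11]. Lemma 1 is an averaged form of Csiszár's inequality for information projections [12]. Cutting around a growing ball is standard in graph partitioning [13].

**Comparison with this paper:** To our knowledge, no recourse bounds were known for allocation under online similarities. The lower bound here is amortized over insertions, and its exponent tends to 1 as the error decreases. It rests on a sequence of parity constraints, each of which is invisible to all earlier similarities. The upper bound uses one potential to control both the number of epochs and the number of values that need repair.

## 7 Conclusion

LMA's freedom from reallocation depends on knowing a hash family for the future values. Given only the current similarities, the optimal amortized recourse is $n^{1-\Theta(\epsilon+\delta)}$ for fixed small errors. We have not determined the constant in the exponent, the error at which zero recourse becomes possible, or what efficient allocators can achieve.

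## Appendix A: EMA solves dynamic RSCMA

Fix the kernel. The distributions $\mu_t$ and the epochs are then deterministic. In particular, they do not depend on the seed. Put $\mathcal D(\mu\|\nu)=\mathbb E_U\mathrm{KL}(\mu_U\|\nu_U)$.

**Lemma 1.** *For $s\le t$, we have $\mathcal D(\mu_t\|\mu_s)\le\Phi(\mu_s)-\Phi(\mu_t)$.*

**Proof.** For $0<\lambda<1$, the mixture $\omega=(1-\lambda)\mu_s+\lambda\mu_t$ lies in $F_s$. Expanding its entropy gives
$$\Phi(\mu_s)\ge\Phi(\omega)=(1-\lambda)\bigl[\Phi(\mu_s)+\mathcal D(\mu_s\|\omega)\bigr]+\lambda\bigl[\Phi(\mu_t)+\mathcal D(\mu_t\|\omega)\bigr].$$
Drop the nonnegative term $\mathcal D(\mu_s\|\omega)$ and divide by $\lambda$. This gives $\mathcal D(\mu_t\|\omega)\le\Phi(\mu_s)-\Phi(\mu_t)$. Now let $\lambda\to0$ and use the lower semicontinuity of KL. ∎

Fix a time $t$ in the epoch that starts at $s$, and use the notation of Section 4. By Lemma 1, $\mathcal D(\mu\|\nu)\le\theta^3$. The tuple $Z$ is distributed as a prefix of $U$, so
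$$\mathbb E_Z\,\mathrm{KL}(\mu_Z\|\nu_Z)\le\theta^3.\tag{1}$$
Apply the chain rule for KL along $U$. Given any prefix, the next index is uniform, and hence
$$\mathbb E_Z\sum_vK_v=\frac nL\,\mathcal D(\mu\|\nu)\le\frac{n\theta^3}L.\tag{2}$$
In the same way, the chain rule for mutual information gives, for each fixed $v$,
$$\mathbb E_Z\sum_uI_{uv}=\frac nL\,\mathbb E_U\,I_\mu(X_v;X_U)\le\frac{n\ln q}L\le\Delta\theta^3.\tag{3}$$

**Lemma 2.** *Fix distinct $u,v\le t$. With probability at least $1-3\theta-1/r$ over the seed,*
$$\bigl|\Pr[h_t(u)=h_t(v)\mid Z,\rho]-\psi(u,v)\bigr|\le3\theta .$$

**Proof.** We exclude three events.

- $\mathrm{KL}(\mu_Z\|\nu_Z)>\theta^2$. By (1), this has probability at most $\theta$.
- $u$ or $v$ is heavy. By (3), this has probability at most $2\theta$.
- $uv$ is an edge of $G$ with exactly one end in $B_t$. Given $Z$, at most one value of $\rho$ separates the ends of an edge. So this has probability at most $1/r$.

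Fix any remaining seed. By Pinsker's inequality, $\mathrm{TV}(\mu_Z,\nu_Z)\le\theta$.

*Case 1: neither value is in $B_t$.* Then $u,v\le s$, and the output is $(Y_u,Y_v)$. Its collision probability is exactly $\psi(u,v)$, because $\nu\in F_s$.

*Case 2: both values are in $B_t$.* The law of $X$ is $\sum_z\nu_Z(z)\mu(\cdot\mid z)$. This is within total variation $\theta$ of $\mu\in F_t$.

*Case 3: $u\in B_t$ and $v\notin B_t$, or the reverse.* By symmetry, assume the former. Then $uv$ is not an edge and neither end is heavy, so $I_{uv}\le\theta^2$. Also $v\notin A$, so $K_v\le\theta^2$. The output $(X_u,Y_v)$ has law
$$\sum_z\nu_Z(z)\;\mu_u(\cdot\mid z)\otimes\nu_v(\cdot\mid z).$$
Make three replacements in turn:

1. replace $\nu_Z$ by $\mu_Z$;
2. replace $\nu_v(\cdot\mid z)$ by $\mu_v(\cdot\mid z)$;
3. replace the product by the joint conditional law of the coordinates $u,v$ under $\mu$.

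The first changes the law by at most $\theta$ in total variation. By Pinsker's and Jensen's inequalities, the others change it by at most $\sqrt{K_v/2}\le\theta$ and $\sqrt{I_{uv}/2}\le\theta$. The result is the marginal of $\mu$ on $(u,v)$, whose collision probability is $\psi(u,v)$. ∎

**Accuracy.** We have $|\psi-\phi|\le\epsilon/8$ and $3\theta=\epsilon/8$.

Suppose $\epsilon\ge\delta$, so that $1/r\le\epsilon/4$. By Lemma 2, the collision probability of each column is within $\epsilon/8+6\theta+1/r\le5\epsilon/8$ of $\phi(u,v)$. The columns are independent. By Hoeffding's inequality, a further deviation above $3\epsilon/8$ has probability at most $2e^{-9d\epsilon^2/32}\le\delta/2$.

Suppose $\delta>\epsilon$. The shared seed fails the conclusion of Lemma 2 with probability at most $\epsilon/8+\delta/4\le\delta/2$. For every other seed, the columns are independent and have bias at most $\epsilon/4$. The same Hoeffding bound adds at most $\delta/2$ to the failure probability.

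**Recourse.** The sequence $\Phi(\mu_t)$ is nonincreasing and lies in $[0,L\ln q]$. Every completed epoch lasts more than $\Delta$ steps or lowers the potential by more than $\theta^3$. Since $n/\Delta=\Delta^r$ and $L\le2\Lambda\Delta^r$, the number of epochs is at most
$$1+n/\Delta+\Lambda L=O(\Lambda^2\Delta^r).$$
Starting an epoch moves at most $n$ entries of a column.

By (2), $\mathbb E|A|\le\Delta+\theta n/L\le2\Delta$. The graph $G$ has maximum degree at most $\Delta$, so
$$\mathbb E|B_t|\le r\Delta^{r-1}\,\mathbb E|A|\le2r\Delta^r .$$
A step within an epoch moves only entries in $B_{t-1}\cup B_t$. The amortized recourse is therefore $O((\Lambda^2+r)\Delta^r)$.

Finally, $\Lambda^2+r=O(\epsilon^{-7})$ and $\Delta^r=n^{1-1/(r+1)}$. Since $r+1\le5/\max(\epsilon,\delta)$, we have $1/(r+1)\ge(\epsilon+\delta)/10$. This proves Theorem 1. ∎

## Appendix B: New values force reallocation

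Put $\gamma=\epsilon+\delta$. In this appendix $r\ge2$ is an integer and $k\ge2$ is a power of two. Both are chosen in Section B.4.

### B.1 The layered code

**Lemma 3.** *There is a system of two-variable constraints on $k^{1+1/r}(\log2k)^{O(1)}$ variables, each with at most $|\Sigma|$ symbols. It includes Boolean leaf variables $\ell_1,\dots,\ell_k$ and a root block of $c_0k$ Boolean variables, and it has the following properties.*

1. *Every $x\in\{0,1\}^k$ has a satisfying assignment with $\ell_a=x_a$ for all $a$.*
2. *Suppose a random assignment violates each constraint with probability at most $p$. Then for each $a$, with probability at least $1-8rp/(\alpha\beta)$, the root block has distance less than $\beta/4$ from a codeword $\mathrm{Enc}_k(z)$ with $z_a=\ell_a$.*

**Proof.** Let $b=2^{\lceil(\log_2k)/r\rceil}\le2k^{1/r}$. Form a tree of aligned subintervals of $[k]$ whose levels have lengths $1,b,b^2,\dots,k$, the last length being capped at $k$. Its depth is at most $\min(r,\log_2k)$, and each node has at most $b$ children.

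Give each node $P$ a block $W_P$ of Boolean variables, intended to hold $\mathrm{Enc}_{|P|}(x|_P)$. The leaf blocks are the variables $\ell_a$.

For each node $P$ and child $P'$, consider a circuit with two input words $y,y'$, each of length $c_0|P|$. It accepts if, for some $z\in\{0,1\}^P$,

- $y=\mathrm{Enc}_{|P|}(z)$, and
- $y'$ is $\mathrm{Enc}_{|P'|}(z|_{P'})$ repeated to the required length.

Since $z$ can be read from $y$, Fact 1 gives such a circuit of size $O(|P|)$. Apply Fact 2 to it with fresh auxiliary variables. Then substitute $W_P$ for $y$, and repetitions of $W_{P'}$ for $y'$.

Each level uses $bk(\log2k)^{O(1)}$ variables, which gives the stated total. Property 1 follows from the first part of Fact 2.

For property 2, fix a node and a child. The expected fraction of their constraints that are violated is at most $p$. By Fact 2 and Markov's inequality, $(y,y')$ has distance less than $\beta/8$ from an accepted input, except with probability $8p/(\alpha\beta)$. In that case $W_P$ and $W_{P'}$ have distance less than $\beta/4$ from the encodings of some $z$ and of $z|_{P'}$, respectively.

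Take a union bound along the path from leaf $a$ to the root. A word has distance less than $\beta/4$ from at most one codeword. The messages along the path are therefore restrictions of one another, and the message at the leaf is $\ell_a$. ∎

Fix a satisfying assignment for each $x$, as in property 1. Every variable $w$ then becomes a function $w(x)$.

### B.2 The arrival sequence

Let $c\in\{0,1\}^k$. For $0\le a\le k$, define the sample set
$$\Omega_a=\bigl\{(x^1,x^2,x^3)\in(\{0,1\}^k)^3:\ x^1_e\oplus x^2_e\oplus x^3_e=c_e\ \text{ for all } e\le a\bigr\}.$$
The values arrive one at a time, grouped into rounds.

- **Round 0** brings the values of the features $w(x^j)$, for every variable $w$ and $j=1,2,3$. It also brings $k$ constant features, whose single values we call *anchors*.
- **Round $a$**, for $1\le a\le k$, brings the four values of the feature $g_a=(x_a^1,x_a^2)$.

Each feature has at most $Q=\max(4,|\Sigma|)$ values. The total number of values is at most $k^{1+1/r}(\log_22k)^{C_1}$ for an absolute constant $C_1$. We will choose $k$ so that this is at most $n$, and add constant features to round 0 to reach exactly $n$.

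Let $\phi_c$ be the Jaccard kernel of $\Omega_k$. If the allocator is to be shown a data set, then during round $a$ it sees $\Omega_a$ with the values that have arrived.

**Lemma 4.** *Any two features that arrive by round $a$ have the same joint law under the uniform distributions on $\Omega_a,\Omega_{a+1},\dots,\Omega_k$.*

**Proof.** Under each of these distributions, any two of $x^1,x^2,x^3$ are independent and uniform. This settles every pair except those consisting of some $g_e$, with $e\le a$, and a function of $x^3$. For such a pair, $x^3$ and $x_e^1$ are independent and uniform, and $x_e^2=c_e\oplus x_e^1\oplus x_e^3$. This description holds under each of the distributions. ∎

Thus $\Omega_a$ realizes $\phi_c$ on the values present in round $a$. Moreover, everything the allocator sees through round $a$ depends only on $c_1,\dots,c_a$.

### B.3 Reading an assignment from a column

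Fix $c$ and an anchor $o$. Choose a column index uniformly at random, and let $h$ be that column at the end of some round. Accuracy implies
$$\bigl|\Pr[h(u)=h(v)]-\phi_c(u,v)\bigr|\le\gamma$$
for all present values $u,v$.

Call $v$ *lit* if $h(v)=h(o)$. Let $\pi(v)$ be the fraction of samples in which $v$ occurs, so that $\phi_c(v,o)=\pi(v)$. Two lit values collide with each other. Therefore
$$\Pr[v\text{ lit}]\ge\pi(v)-\gamma,\qquad \Pr[u,v\text{ both lit}]\le2\gamma\quad\text{if }D_u\cap D_v=\emptyset.\tag{4}$$
The second bound holds even with $\gamma$; the slack is for Appendix C.

For a present feature $w$, let $\hat w$ be its first lit value in a fixed order. If none is lit, let $\hat w$ be its first value.

**Lemma 5.** *Assume (4). For any present features $w,w'$, the probability that $\hat w$ and $\hat w'$ occur together in no sample is at most $p:=4Q^2\gamma$.*

**Proof.** If $w=w'$, the probability is zero. Otherwise let $T$ be the number of lit values of $w$. The frequencies of its values sum to 1, and no two of them occur together. Since $\mathbf 1[T=0]\le1-T+\binom T2$, (4) gives
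$$\Pr[T=0]\le Q\gamma+Q(Q-1)\gamma=Q^2\gamma .$$
The same holds for $w'$. There are at most $Q^2$ pairs consisting of a value of $w$ and a value of $w'$ that never occur together. Each such pair is lit with probability at most $2\gamma$. Adding the three bounds proves the lemma. ∎

Every sample satisfies the constraints of Lemma 3 in each of the three copies. So the decoded assignment violates any given constraint with probability at most $p$.

Write $\hat\ell_a^{\,j}$ for the decoded leaf $a$ of copy $j$. At the end of round $a$, apply Lemma 5 to the three pairs formed by $g_a$ and one of these leaves. If all three decoded pairs occur in the data, then $\hat g_a=(\hat\ell_a^{\,1},\hat\ell_a^{\,2})$, and $\hat\ell_a^{\,3}$ is the parity of $\hat g_a$ plus $c_a$. Hence
$$\Pr\bigl[\hat\ell_a^{\,1}\oplus\hat\ell_a^{\,2}\oplus\hat\ell_a^{\,3}=c_a\bigr]\ge1-3p.\tag{5}$$

### B.4 Counting the moves

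Set
$$c_1=\frac{\alpha\beta}{816\,Q^2},\qquad\gamma_0=c_1/2,\qquad r=\lfloor c_1/\gamma\rfloor\ge2 .$$
Let $k$ be the largest power of two that is at most $n^{1-1/r}/(\log_22n)^{C_1}$. For $n$ above an absolute constant, $k\ge2$. The construction uses at most $kn^{1/r}(\log_22n)^{C_1}\le n$ values, as required.

Now choose $c$, the column index, and one of the $k$ anchors $o$ uniformly. These choices are independent of one another and of the allocator's coins. Fix $a\ge1$, and compare the chosen column at the ends of rounds $a-1$ and $a$.

At the earlier time, the three decoded leaves at position $a$ are independent of $c_a$. Their parity therefore differs from $c_a$ with probability exactly $1/2$.

Apply (5) at the later time. Apply property 2 of Lemma 3, at position $a$, to all three copies at both times. The total failure probability is at most
$$3p+\frac{48rp}{\alpha\beta}\le\frac{204\,Q^2r\gamma}{\alpha\beta}\le\frac14 .$$

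So with probability at least $1/4$, some copy changes its decoded leaf, and its two decoded root blocks are at distance less than $\beta/4$ from two different codewords. These root blocks then differ in at least $\beta k/2$ positions.

Let $N_a$ be the number of round-0 values whose cell in the chosen column differs between the two times. If $o$ keeps its cell, a decoded feature can change only when one of its own values moves. On the event above, therefore, either $o$ moves or $N_a\ge\beta k/2$.

The anchor $o$ is uniform and independent of the allocation, so it moves with probability at most $\mathbb EN_a/k$. By Markov's inequality,
$$\frac14\le\frac{\mathbb EN_a}k+\frac{2\,\mathbb EN_a}{\beta k}\le\frac{3\,\mathbb EN_a}{\beta k}.$$
Thus $\mathbb EN_a\ge\beta k/12$.

Each value counted by $N_a$ is moved at least once during round $a$. Summing over the $k$ rounds and averaging over $c$, we find a fixed $c$ on which the amortized recourse is at least
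$$\frac{\beta k^2}{12n}\ge\frac{\beta\,n^{1-2/r}}{48(\log_22n)^{2C_1}} .$$
Since $2/r\le4\gamma/c_1$, Theorem 2 follows. ∎

## Appendix C: Binary tables

For two rows with entries $\pm1$, the cosine similarity equals $2f-1$, where $f$ is their fraction of agreeing coordinates. The problem is therefore dynamic RSCMA with $m=2$, where the target $\phi$ is the agreement kernel of the unknown table.

**Upper bound.** A uniformly random column of the unknown table realizes $\phi$ with two labels. Run EMA with $q=2$ and $\psi=\phi$. Appendix A applies, with no rehashing bias.

**Lower bound.** Use the construction of Appendix B. The unknown table has one column for each sample of $\Omega_k$. Its entry in row $v$ is $+1$ if $v$ occurs in that sample, and $-1$ otherwise. By Lemma 4, the similarities revealed through round $a$ again depend only on $c_1,\dots,c_a$.

The rest of the proof uses the kernel only through (4). We have $\phi(v,o)=\pi(v)$, which gives the first part of (4). If $D_u\cap D_v=\emptyset$, then $\phi(u,v)=1-\pi(u)-\pi(v)$. For binary labels,
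$$2\cdot\mathbf 1[u,v\text{ both lit}]=\mathbf 1[h(u)=h(o)]+\mathbf 1[h(v)=h(o)]+\mathbf 1[h(u)=h(v)]-1 .$$
Taking expectations gives $\Pr[u,v\text{ both lit}]\le3\gamma/2$, which is the second part of (4). Lemma 5 and Section B.4 now apply unchanged. This proves Theorem 3. ∎
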